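# Streaming Transelliptical and Elliptical Component Analysis in Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the principal components of heavy-tailed $p$-dimensional data that can be read only once, with no room for a $p\times p$ matrix and no moment assumptions. In the transelliptical model, where every coordinate also undergoes an unknown monotone distortion, we turn the stream into exactly unbiased rank-one estimates of the latent correlation matrix, using $O(p)$ memory and $O(p)$ time per sample. In the elliptical model with unknown center, we give a one-pass estimator whose error is at most $1+\epsilon$ times that of the sample covariance of $n$ Gaussian vectors, in every norm and every moment. This holds up to the unidentifiable scale and outside an event of probability $\eta$. The estimator stores $O(pm)$ numbers, where $m\asymp\epsilon^{-3}+\epsilon^{-2}\log(n/\eta)$, and solves one $m$-dimensional scaling problem per batch. It needs $n\gtrsim m/\epsilon$, and the only condition on the scatter matrix is that its rank be at least $m$. Given a warm start and an eigenvalue ratio bounded away from one, both constructions yield one-pass estimators of sparse principal subspaces.

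## 1. Introduction

Principal component analysis (PCA) meets three obstacles on large data sets. When the dimension $p$ exceeds the sample size $n$, it can be inconsistent unless structure such as sparsity is used (Johnstone & Lu, 2009). The covariance matrix may not fit in memory. The data may also be so heavy-tailed that no covariance exists.

Yang & Xu (2015) took on all three. Building on Mitliagkas et al. (2013) and Yuan & Zhang (2013), they estimate $k$ sparse components from a warm start, in one pass and with $O(pk)$ memory. For heavy tails they considered transelliptical component analysis (TCA; Han & Liu, 2014) and elliptical component analysis (ECA; Han & Liu, 2018). Both need quadratic memory, and they gave a streaming version of ECA only. This leaves a basic question: can one pass with little memory be as accurate in these models as it is on Gaussian data?

TCA applies the sine function to each entry of the Kendall's tau matrix. The result is not an average over samples, so it cannot be multiplied by a vector as the samples go by. Existing analyses concern the batch estimator (Wegkamp & Zhao, 2016; Han & Liu, 2017; Barber & Kolar, 2018). We know of no earlier one-pass, linear-memory method for this model.

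For elliptical data, Yang & Xu (2015) and recently Pham et al. (2026) normalize differences of disjoint pairs. This halves the sample. It also replaces the scatter matrix $\Sigma$ by a matrix $K$ with the same eigenvectors but distorted eigenvalues, and the known bounds on the distortion depend on the effective rank (Novikov, 2025). Tyler's estimator (Tyler, 1987) has no such distortion and attains the Gaussian error up to a constant (Franks & Moitra, 2020; Lau & Ramachandran, 2025), but it needs $n>p$ and quadratic memory. Guarantees for its variants with $p>n$ assume spectral bounds or structure (Goes et al., 2020; Xu et al., 2026).

We construct a *filter* for each model, that is, a small-memory procedure that turns the stream into low-rank updates.

- The transelliptical filter is exactly unbiased and has sub-Gaussian outputs (Theorem 1).
- The elliptical filter reproduces, up to scale, the sample covariance of a Gaussian sample to within a small fraction of that matrix's own error, in all norms at once (Theorem 2). It needs rank at least of order $\log n$, and no condition on $p/n$, the condition number or the effective rank.
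- With a warm start and $\lambda_{k+1}/\lambda_k$ bounded away from one, either filter gives a one-pass estimator of a sparse principal subspace (Theorem 3). Section 4.3 identifies regimes in which no batch estimator has a better rate, even on Gaussian data.

**Notation.** We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_q$ for the $L_q$ norm of a random variable. The eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$. Constants $c,C>0$ may change between lines and are universal unless stated otherwise. Memory counts real numbers, and arithmetic is exact.

## 2. Problem Setup

Independent, identically distributed samples $x_1,\dots,x_n\in\mathbb R^p$ arrive one at a time from one of two models.

**Elliptical model.** Here $x_t=\mu+\xi_tAz_t$, where $A\in\mathbb R^{p\times d}$ has rank $d\ge2$, $z_t$ is uniform on the unit sphere, and $\xi_t>0$ is independent of $z_t$. The center $\mu$ and the law of $\xi_t$ are unknown. The scatter matrix $\Sigma=AA^\top$ is identifiable only up to a scalar.

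**Transelliptical model.** Here $x_{tj}=f_j(y_{tj})$, where $y_t$ is elliptical with $\Sigma_{jj}=1$, and the $f_j$ are unknown strictly increasing functions.

Let $U\in\mathbb R^{p\times k}$ hold the leading $k$ eigenvectors of $\Sigma$. For $Q\in\mathbb R^{p\times k}$ with orthonormal columns, set $\operatorname{dist}(Q,U)=\|(I-UU^\top)Q\|_F$.

## 3. Algorithm

Each filter represents a matrix $\hat S$ without storing it. For a given $Q$, the product $\hat SQ$ is accumulated as the outputs appear.

> **Algorithm 1: Transelliptical filter**
>
> Set $N=\lfloor n/8\rfloor$. For $i=1,\dots,N$, stopping if the samples run out:
> 1. Draw an odd integer $r\ge1$ with probability $(\pi/2)^r/(r!\sinh(\pi/2))$.
> 2. Read $r$ new pairs $(x,x')$. Let $u_i$ be the entrywise product of the $r$ vectors $\operatorname{sign}(x-x')$.
> 3. Emit $u_i$ and $w_i=(-1)^{(r-1)/2}\sinh(\pi/2)$.
>
> The output represents $\hat S=N^{-1}\sum_iw_iu_iu_i^\top$.

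This takes $O(p)$ memory and $O(p)$ operations per sample. Expanding the sine into signed powers goes back to Krivine (1979), and sampling one term of a power series is the device of Kar & Karnick (2012).

The second filter uses integers $b$ and $m$ with $b\mid m$ and $m>2b+2$. It also uses a matrix $P\in\mathbb R^{m\times p}$ such that $PA$ has rank $m$. If $\Sigma$ is nonsingular, $P$ may select the first $m$ coordinates. A Gaussian $P$ works almost surely whenever $d\ge m$.

> **Algorithm 2: Elliptical filter**
>
> Set $J=2m/b$ and $a=(b+1)/(m-b-1)$. For each complete batch of $J$ groups of $b+1$ samples:
> 1. In group $j$, subtract the first sample from the others to get $D_j\in\mathbb R^{p\times b}$. Put $D=[D_1,\dots,D_J]$.
> 2. Find an invertible block-diagonal $W$, with $b\times b$ blocks, such that $\det(PDWW^\top D^\top P^\top)=1$ and the projection $\Pi$ onto the row space of $PDW$ has all diagonal blocks equal to $I_b/2$. If there is none, emit $Y=0$.
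> 3. Otherwise emit $Y=DW\,(I+a(2\Pi-I))^{1/2}$.
>
> The output represents $\hat S=N^{-1}\sum YY^\top$, where $N$ is $2m$ times the number of batches.

Step 2 is the estimating equation of the Grassmannian M-estimator of Auderset et al. (2008), and for $b=1$ it is Tyler's equation. It involves only an $m\times2m$ matrix, and we assume it is solved exactly. The rest takes $O(pm)$ memory and $O(pm)$ operations per sample.

Step 1 removes the center at the cost of one sample in $b+1$. Step 2 undoes the unknown radii using only $m$ linear measurements of each sample. Step 3 is what permits short batches. Without it, every batch would carry the same relative bias of order $b/m$, and averaging would not remove it.

> **Algorithm 3: Streaming sparse TCA and ECA**
>
> Input: $Q_0$, a row budget $\gamma$, and block lengths $n_1,\dots,n_T$. For $\tau=1,\dots,T$, with $Q=Q_{\tau-1}$:
> 1. Run the appropriate filter on $n_\tau$ new samples and accumulate $\hat SQ$.
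> 2. Set $F=\hat SQ(Q^\top\hat SQ)^{-1}$.
> 3. Keep the $\gamma$ rows of $F$ with the largest norms, zero the rest, and orthonormalize to obtain $Q_\tau$.

If Step 2 or 3 meets a rank-deficient matrix, we keep $Q$. Step 3 is the row truncation of Yang & Xu (2015). Step 2 puts strong and weak components on the same scale before rows are compared. It also makes the update independent of the scale of $\hat S$.

## 4. Performance Guarantees

### 4.1. The Transelliptical Filter

**Theorem 1.** *On an unending transelliptical stream, the outputs $(w_i,u_i)$ are i.i.d., $u_i\in\{\pm1\}^p$, and*
$$\mathbb E\,w_iu_iu_i^\top=\Sigma,\qquad \mathbb E\,e^{\langle v,u_i\rangle}\le e^{\lambda_1\|v\|^2/2}\quad\text{for all }v\in\mathbb R^p .$$
*With probability at least $1-e^{-N}$, the first $N$ outputs use at most $8N$ samples.*

### 4.2. The Elliptical Filter

**Theorem 2.** *Let $0<\eta<1/2$. Suppose that the stream is elliptical, contains at least one batch, and*
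$$d\ge m\ge C\big(b^2+\log(n/\eta)\big).$$
*Put $\delta=\sqrt{(b+\log(n/\eta))/m}$. On an enlarged probability space there are i.i.d. vectors $g_1,\dots,g_N\sim\mathcal N(0,\Sigma)$, a random scalar $\hat c>0$ and an event $\mathcal E$ of probability at least $1-\eta$ with the following property. With $S=N^{-1}\sum_ig_ig_i^\top$, for every seminorm $\phi$ on symmetric matrices and every $q\ge1$,*
$$\big\|1_{\mathcal E}\,\phi(\hat c\hat S-S)\big\|_q\le C\delta\,\big\|\phi(S-\Sigma)\big\|_q. \tag{1}$$

**Corollary 1.** *Let $0<\epsilon<1$ and $0<\eta<1/2$. There are choices $b\asymp1/\epsilon$ and $m\asymp\epsilon^{-3}+\epsilon^{-2}\log(n/\eta)$ such that, if $d\ge m$ and $n\ge Cm/\epsilon$, then for all $\phi$ and $q$,*
$$\big\|1_{\mathcal E}\,\phi(\hat c\hat S-\Sigma)\big\|_q\le(1+\epsilon)\,\big\|\phi(S_n-\Sigma)\big\|_q .$$
*Here $S_n$ is the sample covariance of $n$ vectors from $\mathcal N(0,\Sigma)$ with known mean.*

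**Remark 1.** Every Gaussian moment bound for a seminorm of the error thus transfers with its leading constant. Examples include entrywise bounds, sparse operator norm bounds, and the effective rank bound of Koltchinskii & Lounici (2017). The algorithm does not know $\hat c$, but eigenvectors, correlations and regression coefficients do not depend on it.

### 4.3. Sparse Principal Subspaces

Fix $\rho\in[1/2,1)$ and put $\bar\rho=(1+\rho)/2$. In Theorem 3, Section 5 and their proofs, constants may depend on $\rho$. Given a number $n_0$, we use the schedule
$$T=\Big\lceil\frac{\log(n/n_0)}{2\log(1/\bar\rho)}\Big\rceil,\qquad n_\tau=\lfloor(1-\bar\rho)\bar\rho^{\,T-\tau}n\rfloor .$$

**Theorem 3.** *There are constants $c_0,C_0,C$ with the following property. Suppose that $U$ has at most $s$ nonzero rows, $\lambda_k>0$ and $\lambda_{k+1}\le\rho\lambda_k$. Let $\gamma=\lceil C_0s\rceil$. Let $Q_0$ be independent of the stream, with at most $\gamma$ nonzero rows and $\operatorname{dist}(Q_0,U)\le c_0$. If $0<\eta<1/2$ and $n\ge Cn_0$, then each of the following holds with probability at least $1-\eta$.*

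*(a) In the transelliptical model, take $n_0=\lambda_1\lambda_k^{-2}s(k+\log(np/\eta))$. The memory is $O(pk)$, and*
$$\operatorname{dist}(Q_T,U)^2\le C\,\frac{\lambda_1}{\lambda_k^2}\cdot\frac{s(k+\log(np/\eta))}{n}.$$

*(b) In the elliptical model, take $b=1$, $m\asymp\log(n/\eta)$ and $n_0=s(k+\log(ep/s))+\log(n/\eta)$, and assume $d\ge m$. The memory is $O(p(k+m))$, and*
$$\operatorname{dist}(Q_T,U)^2\le C\,\frac{\lambda_{k+1}}{\lambda_k}\cdot\frac{s(k+\log(ep/s))+\log(n/\eta)}{n}.$$

**Remark 2.** For $s\ge2k$, and apart from the additive $\log(n/\eta)$, part (b) is the minimax rate of the Gaussian spike model (Cai et al., 2013). It involves neither $\lambda_1$ nor $\operatorname{tr}\Sigma$. By comparison, Theorem 4 of Yang & Xu (2015) needs an eigenvalue ratio above $k+1$ and a block size proportional to $\lambda_k(K)^{-2}$.

For $k=1$, the batch TCA bound of Han & Liu (2017) on the squared error has order $s\log p/n$ at a constant eigenvalue ratio, and it assumes a sign sub-Gaussian condition. When $n\le p^{O(1)}$, part (a) is smaller by a factor $\lambda_1$ and needs no such condition. The next result shows that this rate is optimal in the stated range.

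**Proposition 1.** *Let $s$ be even, $p\ge s^2$ and $2\le\theta\le s/4$. Consider correlation matrices with an $s$-sparse leading eigenvector, $\theta\le\lambda_1\le3\theta$ and $\lambda_2\le1$. Every estimator based on $n$ Gaussian samples has worst-case risk $\mathbb E\operatorname{dist}^2\ge c\min\{1,s\log p/(\theta n)\}$ over this class.*

## 5. Initialization

Theorem 3 needs a warm start, as do the guarantees of Yang & Xu (2015). See Kumar & Sarkar (2024) for a discussion of this difficulty. The filters can supply one in the same memory, at a sample cost nearly linear in $p$.

**Proposition 2.** *Assume the conditions on $\Sigma$ in Theorem 3, with $n$ the total stream length. Then $O\big((\lambda_1/\lambda_k)^2pk(k+\log p)\log p\big)$ samples suffice to produce an admissible $Q_0$ with probability at least $0.99$.*

The method is the noisy power iteration of Mitliagkas et al. (2013) and Hardt & Price (2014), run on the filter output from a random start and followed by one truncation.

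## 6. Proofs

### 6.1. Proof of Theorem 1

By monotonicity, $\operatorname{sign}(x-x')=\operatorname{sign}(A(\xi z-\xi'z'))$. The vector $\xi z-\xi'z'$ is rotation invariant and almost surely nonzero. So the sign vector has the law of $\operatorname{sign}(g)$ with $g\sim\mathcal N(0,\Sigma)$. By Sheppard's formula, its second moments are $t_{jl}=\frac2\pi\arcsin\Sigma_{jl}$. The pairs are independent, so
$$\mathbb E\,wu_ju_l=\sum_{r\text{ odd}}(-1)^{(r-1)/2}\frac{(\pi t_{jl}/2)^r}{r!}=\Sigma_{jl}.$$

We use the Gaussian Hölder inequality of Chen et al. (2015, Theorem 1). It says that if a centered Gaussian vector $g$ has unit variances and covariance at most $\lambda I$, then $\mathbb E\prod_jh_j(g_j)\le\prod_j(\mathbb Eh_j(g_j)^\lambda)^{1/\lambda}$ for nonnegative $h_j$. Hence
$$\mathbb Ee^{\langle v,\operatorname{sign}g\rangle}\le\prod_j\cosh(\lambda_1v_j)^{1/\lambda_1}\le e^{\lambda_1\|v\|^2/2}.$$
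Conditioning on $r$ and on all but one factor of $u$ only changes signs in $v$. So $u$ satisfies the same bound.

Finally, $\mathbb Ee^r=\sinh(e\pi/2)/\sinh(\pi/2)<e^3$. By Markov's inequality, $N$ outputs use more than $4N$ pairs with probability at most $e^{-N}$. ∎

### 6.2. Proof of Theorem 2

Put $\ell=3\log(n/\eta)$, so that $\ell\ge\log m$. We may assume that $m$ is large and that $\delta$ and $b/\sqrt m$ are small.

**Reduction to Gaussian matrices.** Each $D_j$ is $A$ times a $d\times b$ matrix of full rank whose law is invariant under left rotations. The column span of that matrix is uniformly distributed. On an enlarged space we can therefore write $D_j=AG_jB_j$, with independent standard Gaussian $d\times b$ matrices $G_j$ and invertible $B_j$.

Rotate $\mathbb R^d$ so that $PA=[V_0,0]$ with $V_0$ invertible. For one batch, let $G=[G_1,\dots,G_J]$. Let $Z=[Z_1,\dots,Z_J]$ be its first $m$ rows, and put $H_j=Z_j^\top Z_j/m$.

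Write $\operatorname{bd}(\cdot)$ for the block-diagonal part of a $2m\times2m$ matrix. For a block-diagonal $\Omega\succ0$, let $R(\Omega)=2\Pi(\Omega)-I$, where $\Pi(\Omega)$ projects onto the row space of $Z\Omega^{1/2}$. Call $\Omega$ a *weight* of $Z$ if $\operatorname{bd}R(\Omega)=0$. Call it *normalized* if also $\det(Z\Omega Z^\top)=\prod_{i=m+1}^{2m}i$.

Polar decomposition in each block gives an equivariance property. For invertible block-diagonal $B$, the map $\Omega\mapsto B\Omega B^\top$ is a bijection from the weights of $ZB$ to those of $Z$, and it preserves normalization. In particular, Step 2 finds a weight of $Z$, and
$$YY^\top=c_*AGMG^\top A^\top,\qquad M=\Omega^{1/2}(I+aR(\Omega))\Omega^{1/2}, \tag{2}$$
where $\Omega$ is normalized. The constant $c_*$ depends only on $m$ and $\det V_0$, so it is common to all batches.

The following lemma extends to groups the concentration of Tyler's weights found by Zhang et al. (2016). Its use of expansion in the spectral norm is in the spirit of Lau & Ramachandran (2025).

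**Lemma 1.** *With probability at least $1-e^{-\ell}$, $Z$ has exactly one normalized weight $\Omega$, and*
$$\|\Omega-I\|\le C_1\delta,\qquad\max_j\|H_j-I\|\le C_1\delta,\qquad\|Z\|\le3\sqrt m .$$

*Proof.* The last two bounds are standard estimates for Gaussian matrices.

*Step 1: two estimates for a random reflection.* The matrix $R_0=R(I)$ is a Haar conjugate of $\operatorname{diag}(I_m,-I_m)$. By concentration on the rotation group (Meckes, 2019, Chapter 5), a function of $R_0$ that is $\kappa$-Lipschitz in the Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-cmt^2/\kappa^2}$.

For unit vectors $v,v'$, the function $v^\top R_0v'$ is centered and $1$-Lipschitz. Let $(R_0)_{\mathcal J,i}$ be the submatrix with row blocks in a set $\mathcal J$ and column block $i$. Take $1/4$-nets and a union bound over $\mathcal J$ and $i$. Except with probability $e^{-\ell}/5$, for all $\mathcal J$ and $i$,
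$$\|(R_0)_{\mathcal J,i}\|^2\le C\,\frac{|\mathcal J|(b+\log m)+\ell}{m}. \tag{3}$$
In particular, $\|\operatorname{bd}R_0\|\le C\delta$.

Let $\mathcal X$ be the space of symmetric block-diagonal matrices of trace zero, with the spectral norm. Define $\mathcal L:\mathcal X\to\mathcal X$ by $\mathcal L(X)=\operatorname{bd}(R_0XR_0)$. We claim that, except with probability $e^{-m}$,
$$\sum_j\|\mathcal L(X)_j\|\le C\sqrt m\,\|X\|\quad\text{for all }X\in\mathcal X. \tag{4}$$

By rotation invariance, $\mathbb ER_0XR_0=\alpha X$ for every traceless symmetric $X$, with a fixed scalar $\alpha$. The map $X\mapsto R_0XR_0$ on all symmetric matrices fixes $I$ and has trace $((\operatorname{tr}R_0)^2+2m)/2=m$. Thus $1+\alpha(m(2m+1)-1)=m$, which gives $0\le\alpha\le1/(2m)$.

Fix $X\in\mathcal X$ with $\|X\|\le1$. Let $X'$ be block diagonal with blocks $\pm v_jv_j^\top$ for unit vectors $v_j$. Then $\operatorname{tr}(X'R_0XR_0)$ has mean at most $1$ and is $2\sqrt J$-Lipschitz. It exceeds $1+t$ with probability at most $2e^{-cbt^2}$. A $1/2$-net for $X$, $1/4$-nets for the $v_j$ and all sign choices together have at most $e^{Cmb}$ elements. Taking $t=C\sqrt m$ proves (4).

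*Step 2: contraction in two steps.* Let $\|X\|\le1$, so that $\|\mathcal L(X)\|\le1$. By (4), the set $\mathcal J$ of blocks of $\mathcal L(X)$ with norm above $1/4$ has size at most $C\sqrt m$. Treating these blocks separately and using (3),
$$\|\mathcal L^2(X)\|\le\tfrac14+\max_i\|(R_0)_{\mathcal J,i}\|^2\le\tfrac12 .$$
Therefore $(I-\mathcal L)^{-1}=(I+\mathcal L)(I-\mathcal L^2)^{-1}$ has norm at most $4$.

*Step 3: existence.* For $X\in\mathcal X$ put $R_t=R(e^{tX})$. Differentiating the projection gives
$$\dot R_t=\tfrac12(X-R_tXR_t). \tag{5}$$
Hence $\|R_t-R_0\|\le t\|X\|$, and
$$2\operatorname{bd}R(e^X)=2\operatorname{bd}R_0+(I-\mathcal L)X+\mathcal Q(X),\qquad\|\mathcal Q(X)\|\le\|X\|^2 .$$
All terms have trace zero. The continuous map $X\mapsto-(I-\mathcal L)^{-1}(2\operatorname{bd}R_0+\mathcal Q(X))$ preserves the ball of radius $16\|\operatorname{bd}R_0\|<1/8$ in $\mathcal X$. By Brouwer's theorem it has a fixed point $X_*$. Then $e^{X_*}$ is a weight and $\|X_*\|\le C\delta$.

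*Step 4: uniqueness.* Put $R_*=R(e^{X_*})$. By equivariance, any weight of $Z$ corresponds, up to a scalar, to a weight $e^X$ of $Ze^{X_*/2}$ with $X\in\mathcal X$. Consider the path (5) for $Ze^{X_*/2}$, which starts at $R_*$. The function $\operatorname{tr}(XR_t)$ vanishes at $t=0$ and $t=1$, and its derivative is $\frac14\|X-R_tXR_t\|_F^2$. So $X=R_*XR_*$. This gives $\|(I-\mathcal L)X\|\le2\|X_*\|\|X\|$, and Step 2 forces $X=0$.

*Step 5: normalization.* By Bartlett's decomposition, $\det(ZZ^\top)$ is a product of chi-square variables with $m+1,\dots,2m$ degrees of freedom. Except with probability $e^{-\ell}/5$, each is within a factor $1\pm C\delta$ of its mean. So normalizing $e^{X_*}$ multiplies it by $1+O(\delta)$. ∎

Let $\mathcal E$ be the event that the conclusion of Lemma 1 holds in every batch. Its probability is at least $1-\eta$. Both $\mathcal E$ and the matrices $M$ depend only on the Gram matrices $Z^\top Z$ of the batches.

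From now on we concatenate the batches. Thus $G$ is $d\times N$, with first $m$ rows $Z$ and remaining rows $Z'$. Let $\Delta$ be block diagonal with one block $M-I$ per batch. On $\mathcal E$ we have $\|\Delta\|\le C\delta$. The next lemma is where the value of $a$ matters.

**Lemma 2.** *The variable $\Theta=\operatorname{tr}(Z\Delta Z^\top)/m-\operatorname{tr}\Delta$ satisfies $\|1_{\mathcal E}\Theta\|_q\le C\delta\sqrt{qN/m}$ for all $q\ge1$.*

*Proof.* Within a batch, $Z\Omega^{1/2}R(\Omega)=Z\Omega^{1/2}$, so $ZMZ^\top=(1+a)Z\Omega Z^\top$. Also $\operatorname{tr}M=\operatorname{tr}\Omega$, because $\operatorname{bd}R(\Omega)=0$. Put $\Psi_j=H_j^{1/2}\Omega_jH_j^{1/2}$. Summing over all $N/b$ groups,
$$\Theta=\sum_jh_j(H_j),\qquad h_j(H)=\operatorname{tr}\big(\Psi_j((1+a)I-H^{-1})\big)-\operatorname{tr}(H-I).$$

The matrices $O_j=Z_jH_j^{-1/2}$ are independent of the $H_j$. By equivariance, the $\Psi_j$ of a batch form the normalized weight of $[O_1,\dots,O_J]$. Redefine them as $I$ unless that weight exists, is unique and lies within $C\delta$ of $I$. This changes nothing on $\mathcal E$, and it makes the $\Psi_j$ functions of the $O_j$ alone. Condition on all the $O_j$. The inverse Wishart mean is
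$$\mathbb EH_j^{-1}=\frac{m}{m-b-1}I=(1+a)I,$$
so the variables $h_j(H_j)$ are independent and exactly centered.

On the convex set $\|H-I\|\le C_1\delta$, the gradient $H^{-1}\Psi_jH^{-1}-I$ of $h_j$ has Frobenius norm at most $C\delta\sqrt b$. Write $H_j=\tilde Z_j^\top\tilde Z_j/m$ with standard Gaussian $\tilde Z_j$ independent of the $O_j$. On the set where $\|H_j-I\|\le C_1\delta$, $h_j$ is a $C\delta\sqrt{b/m}$-Lipschitz function of $\tilde Z_j$ and is bounded by $Cb$. Extend it to a function $h_j^\circ$ on the whole space with the same two bounds.

Each diagonal entry of $H_j^{-1}$ has the law of $m/\chi^2_{m-b+1}$, so $\|h_j(H_j)\|_2\le Cb$. The two functions differ with probability at most $e^{-\ell}$. By Cauchy–Schwarz, $|\mathbb Eh_j^\circ|\le Cbe^{-\ell/2}$. Gaussian concentration now gives
$$\Big\|\sum_jh_j^\circ\Big\|_q\le C\delta\sqrt{qN/m}+CNe^{-\ell/2}.$$
The last term is at most $Cn^{-1/2}\le C\delta$, and $\Theta=\sum_jh_j^\circ$ on $\mathcal E$. ∎

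**Comparison in an arbitrary seminorm.** Replace $\phi(X)$ by $\phi(AXA^\top)$ and divide $\hat S$ by $c_*$. By (2), we may then take $\Sigma=I_d$, $S=GG^\top/N$ and $\hat S=S+G\Delta G^\top/N$. Put $\mathcal R=\|\phi(GG^\top-NI)\|_q$. Split
$$G\Delta G^\top-(\operatorname{tr}\Delta)I=\Gamma_1+\Gamma_2+\Gamma_3+\Gamma_4$$
into the four pieces below, each padded with zeros. We show that $\|1_{\mathcal E}\phi(\Gamma_i)\|_q\le C\delta\mathcal R$ for each $i$. We repeatedly use Jensen's inequality in the following form: every conditional expectation $X$ of $GG^\top-NI$ satisfies $\|\phi(X)\|_q\le\mathcal R$.

*(i) The lower diagonal block, $\Gamma_1=Z'\Delta Z'^\top-(\operatorname{tr}\Delta)I_{d-m}$.* Condition on $Z$ and diagonalize $\Delta$. Then $\Gamma_1$ has the law of $\sum_ie_i(\zeta_i\zeta_i^\top-I)$, with independent standard Gaussian $\zeta_i$ and $|e_i|\le C\delta$. Separate the positive and negative coefficients. By convexity, the $L_q$ norm of $\phi$ of each part is largest when every $|e_i|$ is $0$ or $C\delta$. In that case the part is $\pm C\delta$ times a matrix distributed as a conditional expectation of $GG^\top-NI$.

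*(ii) The off-diagonal blocks, $\Gamma_2$, consisting of $Z\Delta Z'^\top$ and its transpose.* Given $Z$, the columns of $Z\Delta Z'^\top$ are independent centered Gaussians with covariance $Z\Delta^2Z^\top\preceq(C\delta)^2ZZ^\top$. Adding an independent centered Gaussian matrix turns this law into that of $C\delta ZZ'^\top$, and cannot decrease the $L_q$ norm of $\phi$. The off-diagonal part of $GG^\top-NI$ is half the difference between that matrix and its copy with $Z'$ replaced by $-Z'$. Its $L_q$ norm is therefore at most $\mathcal R$.

*(iii) The traceless part $\Gamma_3$ of $Z\Delta Z^\top$.* Condition on the Gram matrices of the batches. Then $\Gamma_3$ has the law of $\sum_iO^{(i)}\operatorname{diag}(\alpha_i)O^{(i)\top}$, with one independent Haar matrix per batch. On $\mathcal E$, the entries of $\alpha_i\in\mathbb R^m$ sum to zero and have magnitude at most $C\delta m$.

The traceless part of $ZZ^\top$ has the same form, with $\alpha_i$ replaced by i.i.d. decreasingly sorted spectra $\beta_i$. It is a difference of two conditional expectations of $GG^\top-NI$, namely those given $Z$ and given $\|Z\|_F$. With $\bar\beta=\mathbb E\beta_i$, Jensen's inequality gives
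$$\Big\|\phi\Big(\sum_iO^{(i)}\operatorname{diag}(\bar\beta)O^{(i)\top}\Big)\Big\|_q\le2\mathcal R. \tag{6}$$

Let $\beta$ be one such spectrum. The off-diagonal Wishart entries give $\mathbb E\sum_l\beta(l)^2\ge m^3$, and the Gaussian spectral norm bound gives $\mathbb E\sum_l\beta(l)^4\le Cm^5$. By Hölder's inequality, $\mathbb E\sum_l|\beta(l)|\ge cm^2$. The partial sums of $\beta$ are concave, vanish at $0$ and $m$, and peak at $\frac12\sum_l|\beta(l)|$. So the $h$-th partial sum of $\bar\beta$ is at least $cm\min(h,m-h)$.

Any $h$ entries of $\alpha_i$ sum to at most $C\delta m\min(h,m-h)$. Thus $\alpha_i$ is majorized by $C'\delta\bar\beta$, and is a convex combination of its permutations. Permutations are absorbed by the Haar matrices. Convexity and (6) give the claim.

*(iv) The scalar part, $\Gamma_4=\Theta I_m$.* The conditional expectation of $GG^\top-NI$ given $\|Z\|_F$ is $m^{-1}(\chi^2_{Nm}-Nm)I_m$. The difference of two independent $\chi^2_\nu$ variables has the law of $2\langle g,g'\rangle$ for independent standard Gaussian $g,g'\in\mathbb R^\nu$. Hence $\|\chi_\nu^2-\nu\|_q\ge c\sqrt{q\nu}$, and $\mathcal R\ge c\,\phi(I_m)\sqrt{qN/m}$. Lemma 2 gives the claim.

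Finally, put $t=\operatorname{tr}\Delta/N$, so that $|t|\le C\delta\le1/2$ on $\mathcal E$. Then
$$\frac{\hat S}{1+t}-S=\frac{N^{-1}(\Gamma_1+\dots+\Gamma_4)-t(S-I)}{1+t}.$$
This proves (1), with $\hat c=1/(c_*(1+t))$ on $\mathcal E$. ∎

**Proof of Corollary 1.** Extend $g_1,\dots,g_N$ to $n$ Gaussian vectors. Jensen's inequality gives $\|\phi(S-\Sigma)\|_q\le(n/N)\|\phi(S_n-\Sigma)\|_q$. Also $N\ge(n-4m)b/(b+1)$. With sufficiently large constants in the choices of $b$ and $m$, we get $(1+C\delta)n/N\le1+\epsilon$. ∎

### 6.3. Proof of Theorem 3

Let $|X|_\gamma$ be the largest Frobenius norm of a submatrix formed by at most $2\gamma$ rows of $X$. We use a standard truncation bound.

**Lemma 3.** *Let $Q'$ result from Step 3 of Algorithm 3 applied to $F$. For any $k\times k$ matrix $B$, put $t=(1+\sqrt{s/(\gamma-s)})\,|F-UB|_\gamma$. If $t<\sigma_{\min}(B)$, then $\operatorname{dist}(Q',U)\le t/(\sigma_{\min}(B)-t)$.*

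*Proof.* Let $F'$ be the truncated matrix, $\mathcal I$ its retained rows and $\mathcal S$ the row support of $U$. Then $F'-UB=(F-UB)_{\mathcal I\cup\mathcal S}-F_{\mathcal S\setminus\mathcal I}$. If $\mathcal S\setminus\mathcal I$ is nonempty, then $\mathcal I\setminus\mathcal S$ has at least $\gamma-s$ rows. Each of these is at least as long as every discarded row, and $F=F-UB$ on them. Hence $\|F'-UB\|_F\le t$. It follows that $\|(I-UU^\top)F'\|_F\le t$ and $\sigma_{\min}(F')\ge\sigma_{\min}(B)-t$. ∎

**One round.** Condition on $Q$, and suppose that $e=\operatorname{dist}(Q,U)\le c_0$. Put $V=Q^\top\Sigma Q\succeq\lambda_k(1-e^2)I$, $F_0=\Sigma QV^{-1}$ and $B=U^\top F_0$. Then
$$\|F_0-UB\|_F\le\frac{\lambda_{k+1}}{\lambda_k}\cdot\frac e{1-e^2}.$$
Since $Q^\top F_0=I$, we have $\|Q^\top UB-I\|\le2e^2$. Thus $\sigma_{\min}(B)\ge1-2e^2$ and $\|F_0\|\le2$.

Let $\nu=|F-F_0|_\gamma$. Choose $C_0$ large and $c_0$ small. If $\nu\le c_0$, Lemma 3 gives
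$$\operatorname{dist}(Q',U)\le\frac{\bar\rho}{\rho}\cdot\frac{\lambda_{k+1}}{\lambda_k}\,e+2\nu. \tag{7}$$

To bound $\nu$, write $\tilde S=\hat c\hat S$, with $\hat c=1$ in case (a). Since $(I-F_0Q^\top)\Sigma Q=0$,
$$F-F_0=(I-F_0Q^\top)(\tilde S-\Sigma)Q\,(Q^\top\tilde SQ)^{-1}. \tag{8}$$
The schedule gives $n_\tau\ge(1-\bar\rho)\sqrt{nn_0}-1$, which is a large multiple of $n_0$. We claim that, with probability at least $1-\eta/n$,
$$\nu\le C\sigma\sqrt{n_0/n_\tau}, \tag{9}$$
where $\sigma=1$ in case (a) and $\sigma=\sqrt{\lambda_{k+1}/\lambda_k}$ in case (b).

*Case (a).* Sparsity and the unit diagonal give $\lambda_1\le s$, so $n_0\ge\log(np/\eta)$. By Theorem 1, the samples run out with probability at most $\eta/(2n)$.

Row $j$ of $\hat SQ$ averages independent copies of $wu_jQ^\top u$. Since $|wu_j|$ is constant, this vector is sub-Gaussian with parameter $C\sqrt{\lambda_1}$. A union bound shows that every row of $(\hat S-\Sigma)Q$ has norm at most $C\sqrt{\lambda_1(k+\log(np/\eta))/n_\tau}$. Therefore
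$$|(\hat S-\Sigma)Q|_\gamma\le C\lambda_k\sqrt{n_0/n_\tau}.$$
Because $Q$ has at most $\gamma$ nonzero rows, the same bound holds for $\|Q^\top(\hat S-\Sigma)Q\|_F$. So $Q^\top\hat SQ\succeq\lambda_kI/2$, and (8) gives (9).

*Case (b).* For $g\sim\mathcal N(0,\Sigma)$, the vector $(I-F_0Q^\top)g$ is the residual of the regression of $g$ on $Q^\top g$. It is independent of $Q^\top g$. Its covariance is at most that of $(I-U(Q^\top U)^{-1}Q^\top)g$. The matrix in this last expression annihilates $U$ and has norm at most $3$, so the covariance is at most $9\lambda_{k+1}I$.

Consider the seminorms
$$\phi_1(X)=|(I-F_0Q^\top)XQV^{-1/2}|_\gamma,\qquad\phi_2(X)=\|V^{-1/2}Q^\top XQV^{-1/2}\|.$$
Let $S$ be the Gaussian sample covariance of Theorem 2, with $N\ge n_\tau/4$. The matrix $\Xi=V^{-1/2}Q^\top[g_1,\dots,g_N]$ is a standard Gaussian $k\times N$ matrix. Given $\Xi$, the matrix inside $\phi_1(S-\Sigma)$ is centered Gaussian, and its covariance has norm at most $9\lambda_{k+1}\|\Xi\|^2/N^2$. There are at most $e^{Cs\log(ep/s)}$ row sets, each with at most $2\gamma k$ entries. For $q=\log(3n/\eta)$, Gaussian concentration gives
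$$\|\phi_1(S-\Sigma)\|_q\le C\sqrt{\lambda_{k+1}n_0/N},\qquad\|\phi_2(S-\Sigma)\|_q\le C\sqrt{n_0/N}.$$
Apply Theorem 2 with failure probability $\eta/(3n)$, and then Markov's inequality. With probability at least $1-\eta/n$, both $\phi_1(\tilde S-\Sigma)$ and $\phi_2(\tilde S-\Sigma)$ obey these bounds with larger constants. The second is then at most $1/2$, and (8) gives (9).

**All rounds.** Since $T\le n$, a union bound makes (9) hold throughout. By (7), the iterates stay within distance $c_0$ of $U$, and
$$\operatorname{dist}(Q_T,U)\le C\frac{\lambda_{k+1}}{\lambda_k}\bar\rho^{\,T}+C\sigma\sqrt{\frac{n_0}n}\sum_{\tau=1}^T\bar\rho^{\,(T-\tau)/2}\le C\sigma\sqrt{\frac{n_0}n}.$$
The last step uses $\bar\rho^{\,T}\le\sqrt{n_0/n}$ and $\lambda_{k+1}/\lambda_k\le\sigma$. ∎

### 6.4. Proofs of the Propositions

**Proposition 1.** Put $h=s/2$ and fix $0<\epsilon\le1$. For an $h$-subset $\mathcal W$ of $\{h+1,\dots,p\}$, define loadings $v_j=\sqrt{\theta/h}$ for $j\le h$, $v_j=\epsilon\sqrt{\theta/h}$ for $j\in\mathcal W$, and $v_j=0$ otherwise. The matrix $\Sigma=vv^\top+\operatorname{diag}(1-v_j^2)$ belongs to the class.

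Its leading eigenvector has entries proportional to $v_j/(\lambda_1-1+v_j^2)$, and these denominators are within a factor $2$ of each other. So two sets with symmetric difference at least $h/2$ give eigenvectors at distance at least $c\epsilon$. The Varshamov–Gilbert bound provides $\max\{15,e^{cs\log p}\}$ such sets.

Conditioning on the common Gaussian factor, the Kullback–Leibler divergence of one sample from the model with $\mathcal W=\emptyset$ is at most $-\frac12\sum_{j\in\mathcal W}\log(1-v_j^2)\le\epsilon^2\theta$. Fano's inequality with $\epsilon^2=c\min\{1,s\log p/(\theta n)\}$ finishes the proof. ∎

**Proposition 2.** Start from a uniformly random $k$-dimensional subspace, and repeatedly replace $Q$ by an orthonormal basis of $\hat SQ$. Let $\psi$ be the largest principal angle to $U$. Initially $\cos\psi\ge c/\sqrt{pk}$ with probability $0.995$, by the usual bound on the least singular value of a square Gaussian matrix.

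Put $E=(\tilde S-\Sigma)Q$, and use $n'\ge Cp$ samples per round. With probability $0.995$, in each of $O(\log p)$ rounds,
$$\|E\|\le C\lambda_1\sqrt{p/n'},\qquad\|U^\top E\|\le C\lambda_1\sqrt{(k+\log p)/n'}.$$
For Algorithm 1 this follows from Theorem 1, Bernstein's inequality and nets. For Algorithm 2 it follows from Theorem 2 and the same Gaussian bounds.

Taking $n'=C(\lambda_1/\lambda_k)^2pk(k+\log p)$ gives, for any prescribed constant $c'>0$,
$$\tan\psi_{\rm new}\le\frac{\lambda_{k+1}\sin\psi+\|E\|}{\lambda_k\cos\psi-\|U^\top E\|}\le\bar\rho\tan\psi+\frac{c'}{\sqrt k}.$$
This preserves the lower bound on $\cos\psi$. After $O(\log p)$ rounds, $\operatorname{dist}(Q,U)\le\sqrt k\tan\psi\le Cc'$. Lemma 3 with $F=Q$ and $B=U^\top Q$ shows that one truncation yields an admissible $Q_0$. ∎

## 7. Conclusion

A transelliptical stream can be turned into unbiased, sub-Gaussian rank-one updates in linear memory. For an elliptical stream whose scatter matrix has rank much larger than $\log n$, one pass with nearly linear memory recovers the shape almost as accurately as a Gaussian sample covariance would, in any norm. Our sparse subspace bounds require a warm start and a constant eigenvalue ratio. We have not analyzed rounding error or an inexact solution of the scaling step. It remains open whether the factor $\lambda_1/\lambda_k$ in Theorem 3(a) can be removed for $k>1$ in linear memory.
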